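\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tol}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\topr}{\stackrel{P}{\longrightarrow}}
\newcommand{\e}{\mathbf e}
\newcommand{\te}{\tilde{\mathbf e}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator*{\Res}{Res}

\title[Roots of underfitted mildly-explosive autoregressions]
{Asymptotic distributions of the roots of underfitted mildly-explosive autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We fit an autoregression of order $q$ by least squares to a mildly-explosive autoregression of order $p>q$, whose roots may be complex, repeated and of equal modulus, and we locate all the fitted roots. An explicit ranking decides how many of them each true root attracts. Ties at the cut of the ranking send fitted roots into the open unit disc, to the zeros of a random orthogonal polynomial. The fitted roots attracted by a multiple root at the cut split, at scale $1/n$, along the poles of a Pad\'e approximant to the exponential function. Their leading fluctuation is one common dilation with a Cauchy law. For the other true roots of the same modulus, we find the sharp threshold at which one fitted root leaves this pattern.
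\end{abstract}

\maketitle

\section{Introduction}

\noindent Explosive episodes in a time series are usually studied with autoregressions of low order, and the roots of the fitted model are read as growth rates and frequencies. It is therefore useful to know what these roots mean when the order is too low. We consider the model
\begin{equation}\label{model}
\prod_{j=1}^r(1-\theta_jL)^{m_j}X_{t,n}=V_t,\qquad t=1,\dots,n,
\end{equation}
where $L$ is the lag operator, $X_{t,n}=0$ for $t\le0$, and the $V_t$ are real i.i.d. random variables with mean zero and variance $\sigma^2\in(0,\infty)$. The roots are mildly explosive:
\[
\theta_j=\theta_{j,n}=\omega_j\Big(1+\frac{\gamma_j}{k_n}\Big),\qquad |\omega_j|=1,\quad\gamma_j>0,\quad k_n=n^\alpha,\quad 0<\alpha<1 .
\]
We call $\omega_j$ the frequency of $\theta_j$. The pairs $(\omega_j,\gamma_j)$ are fixed and distinct, and non-real roots occur in conjugate pairs of equal multiplicity. The true order is $p=\sum m_j$. For $1\le q<p$, let $(\hat a_1,\dots,\hat a_q)$ attain
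\[
\mathrm{RSS}_n=\min_{a_1,\dots,a_q}\sum_{t=1}^n(X_{t,n}-a_1X_{t-1,n}-\dots-a_qX_{t-q,n})^2 .
\]
The \emph{fitted roots} are the zeros of $\hat P_n(z)=z^q-\hat a_1z^{q-1}-\dots-\hat a_q$.

\vskip5pt

Much is known when the order is correct. Cauchy limits for a fixed explosive root go back to White \cite{White} and Anderson \cite{Anderson}, and Lai \& Wei \cite{LW} proved consistency for arbitrary fixed roots. Phillips \& Magdalinos \cite{PM} showed that for one mildly-explosive root the Cauchy limit does not depend on the law of the noise. Dependent errors in the first order model are treated by Magdalinos \cite{Mag}, Magdalinos \& Petrova \cite{MP} and, for a fixed root, Blumensaat \cite{Blu}. In these works the errors do not themselves explode.

\vskip5pt

Less is known when the order is too low. Tiao \& Tsay \cite{TT} studied such fits for processes with roots on the unit circle. Rao \cite{Rao} considered fixed distinct roots, one of which is explosive and dominates the others. The closest work is that of Jiang, Yu \& Yang \cite{JYY}, whose AR(1) model with AR(1) errors is (\ref{model}) with $p=2$, real roots and $q=1$. For roots of different moduli they obtained Cauchy limits at an exponential rate. For a double root $\theta_n=1+\gamma/k_n$ they found that
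\begin{equation}\label{JYY}
\frac n{k_n}\big(n(\hat a_1-\theta_n)-\theta_n\big)\tol\frac{2+C}{2\gamma},
\end{equation}
with $C$ standard Cauchy. Their theorems leave out the pair of roots $\theta_n,-\theta_n$.

\vskip5pt

The relative bias $1/n$ in (\ref{JYY}) depends on neither $\gamma$ nor $k_n$. This suggests the following question. \emph{If a root of multiplicity $m$ receives only $d$ fitted roots, where do they go, and what decides $d$ when several roots compete?} We answer it for all $q<p$ and every configuration of roots in (\ref{model}). The constant $1$ in the bias turns out to be the zero of the Laguerre polynomial $L_1^{(-2)}(-x)$, and the general pattern is formed by the zeros of $L_d^{(-m)}(-x)$. The case left out in \cite{JYY} is the simplest instance of a different behaviour, in which the fitted polynomial has a random limit.

\vskip5pt

Section \ref{s2} states and discusses the results, and Section \ref{s3} works out three examples. The theorems are proved in Section \ref{s4} from five lemmas, whose proofs are in Section \ref{s5}.

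\section{Results and discussions}\label{s2}

\subsection{Main results}

Write $h\prec j$, or $j\succ h$, if $\omega_h=\omega_j$ and $\gamma_h<\gamma_j$. Give the root $\theta_j$ the \emph{slots} $(j,i)$, $0\le i<m_j$, and give each slot the \emph{score} $(\gamma_j,\beta_{j,i})$, where
\begin{equation}\label{score}
\beta_{j,i}=m_j-2i+\alpha(i+\ell_j),\qquad \ell_j=\sum_{h\prec j}m_h .
\end{equation}
List the $p$ scores, with repetitions, in decreasing lexicographic order. The score $(\gamma,\beta)$ in position $q+1$ is the \emph{cut}. Let $d_j$ be the number of slots of $\theta_j$ strictly above the cut. Let $J$ be the set of those $j$ which have a slot exactly at the cut; this slot is then $(j,d_j)$. Put
\[
s=q-\sum_jd_j,\qquad\text{so that}\quad 0\le s<|J|.
\]
Let $I_+,I_0,I_-$ be the sets of $j$ with $\gamma_j>\gamma$, $\gamma_j=\gamma$, $\gamma_j<\gamma$. Then $J\subset I_0$, $d_j=m_j$ on $I_+$, and $d_j=0$ on $I_-$. The frequencies $\omega_j$, $j\in I_0$, are distinct.

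For $j\in I_0$, let $\xi_j,\eta_j$ be standard Gaussian variables. They are real if $\omega_j=\pm1$, and circular complex with $E|\xi_j|^2=E|\eta_j|^2=1$ otherwise. Conjugate roots carry conjugate variables, and apart from this all the variables are independent. Define the random measure $\mu=\sum_{j\in J}A_j^2|\xi_j|^2\delta_{\omega_j}$, where
\[
A_j=\frac{d_j!\,(2\gamma)^{-d_j}}{(m_j-d_j-1)!}\prod_{h:\,\omega_h\ne\omega_j}|\omega_j-\omega_h|^{d_h-m_h}
\prod_{h\prec j}\frac1{(\gamma-\gamma_h)^{m_h}}\prod_{h\succ j}\Big(\frac{\gamma_h-\gamma}{\gamma_h+\gamma}\Big)^{m_h}.
\]
Let $\Psi$ be the monic polynomial of degree $s$ which minimizes $\int|\Psi|^2d\mu$, that is, the $s$th orthogonal polynomial of $\mu$. Finally, put $N_n=(1+\gamma/k_n)^n\,n^{\alpha+\beta-1}$.

\begin{thm}\label{T1}
With probability tending to one $\hat P_n$ is unique, and
\[
\Big(\hat P_n(z),\ \frac{\mathrm{RSS}_n}{N_n^2}\Big)\tol
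\Big(\Psi(z)\prod_{j=1}^r(z-\omega_j)^{d_j},\ \frac{\sigma^2}{4\gamma^2}\int|\Psi|^2d\mu\Big),
\]
where polynomials are identified with their coefficients. Almost surely, all zeros of $\Psi$ lie in the open unit disc.
\end{thm}

We now look more closely at the other $q-s$ fitted roots. For $j\in I_+$, let $\lambda_{j,1},\dots,\lambda_{j,d_j}$ be the $d_j$ fitted roots nearest to $\theta_j$. After removing these, define $\lambda_{j,1},\dots,\lambda_{j,d_j}$ for $j\in I_0$ in the same way. Within each group the numbering is chosen to match the limits below. Put
\[
\hat x_{j,a}=n\Big(\frac{\lambda_{j,a}}{\theta_j}-1\Big).
\]
With $(b)_i=b(b+1)\cdots(b+i-1)$, define for $0\le d\le m$
\begin{equation}\label{pi}
\pi_{m,d}(x)=\sum_{i=0}^d(-1)^i\binom di(m-d)_i\,x^{d-i}=d!\,L_d^{(-m)}(-x).
\end{equation}
Thus $\pi_{m,m}(x)=x^m$. For $d<m$ the zeros of $\pi_{m,d}$ are simple and nonzero.

\begin{thm}\label{T2}
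Let $j\in J$ with $d_j\ge1$, and let $x_{j,1},\dots,x_{j,d_j}$ be the zeros of $\pi_{m_j,d_j}$. Then $\hat x_{j,a}\topr x_{j,a}$, and
\[
\frac n{k_n}\Big(\frac{\hat x_{j,a}}{x_{j,a}}-1\Big)\tol
\frac{d_j+1+\eta_j/\xi_j}{2\gamma}+\sum_{h\prec j}\frac{m_h}{\gamma-\gamma_h}+\sum_{h\succ j}\frac{2m_h\gamma_h}{\gamma_h^2-\gamma^2}.
\]
The convergence holds jointly in $j$ and $a$, and jointly with that of Theorem \ref{T1}.
\end{thm}

\begin{rmk}
The limit does not depend on $a$, so the whole group moves by one dilation about $\theta_j$. For a real root $\eta_j/\xi_j$ is standard Cauchy. For a non-real root it has density $\pi^{-1}(1+|z|^2)^{-2}$ on $\mathbb C$, and the group also rotates.
\end{rmk}

The last theorem covers the remaining groups. We write $Y_n\asymp_p c_n$ if both $Y_n/c_n$ and $c_n/Y_n$ are $O_p(1)$.

\begin{thm}\label{T3}
There is $c>0$ such that $\lambda_{j,a}-\theta_j=O_p(e^{-cn/k_n})$ for all $j\in I_+$ and $a\le m_j$. For $j\in I_0\setminus J$ with $d=d_j\ge1$, put
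\[
\Delta_j=\beta_{j,d-1}-\beta>0,\qquad \rho_j=\Delta_j+\min(\Delta_j,\alpha).
\]

\noindent(1) If $\rho_j>1$, then $\hat x_{j,1},\dots,\hat x_{j,d}$ converge in probability to the zeros of $\pi_{m_j,d}$.

\noindent(2) If $\rho_j<1$, then $\hat x_{j,1},\dots,\hat x_{j,d-1}$ converge in probability to the zeros of $\pi_{m_j,d-1}$, while $|\lambda_{j,d}-\theta_j|\asymp_pn^{-\rho_j}$.

\noindent(3) If $\rho_j=1$, then $\prod_a(x-\hat x_{j,a})=\pi_{m_j,d}(x)+b_n\pi_{m_j,d-1}(x)+o_p(1)$ with $|b_n|\asymp_p1$.
\end{thm}

\begin{rmk}
Let $d<m$. By Lemma \ref{Lpi} below, $\pi_{m,d}$ is the denominator of the Pad\'e approximant of type $[m-1-d/d]$ to $e^x$. Also, $\pi_{m,d}(x)=E(x-\Gamma)^d$ for a Gamma variable $\Gamma$ of shape $m-d$. Hence $\pi_{m,d}$ has no real zero for even $d$ and one for odd $d$. So all but at most one of the fitted roots attracted by a real root at the cut are non-real.
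\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item For $r=1$, $\omega_1=1$, $m_1=2$ and $q=1$ we have $\pi_{2,1}(x)=x-1$, and Theorem \ref{T2} is (\ref{JYY}). As far as we know, the pattern (\ref{pi}) and its rigidity for $d\ge2$, the ranking (\ref{score}), the limit $\Psi$ and the threshold $\rho_j=1$ have not been obtained before for autoregressions.

\item There is a deterministic precedent for the ranking. In the analysis of the QR algorithm and of intermediate rows of the Pad\'e table (Parlett \cite{Par}, Sidi \cite{Sidi}, Kaminski \& Sidi \cite{KS}), approximations are shared among fixed multiple roots of equal modulus so as to maximize $\sum(m_jd_j-d_j^2)$. When $s=0$, our $d_j$ maximize
\[
\sum_{j\in I_0}\Big((m_j+\alpha\ell_j)d_j-\Big(1-\frac\alpha2\Big)d_j^2\Big)
\]
for the given total. This is their problem at $\alpha=0$. For $\alpha>0$ the answer can change with $\alpha$. It also depends, through $\ell_j$, on roots whose own modes are exponentially negligible.

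\item The algebraic tools are classical. The link between Laguerre polynomials and Pad\'e approximants to $e^x$ can be found in \cite{BGM}, and the functions of Lemma \ref{LTM} are the Takenaka--Malmquist functions \cite{Walsh}. Orthogonal polynomials of discrete measures on the circle arise in the linear prediction of deterministic sums of sinusoids \cite{JNS}.

\item We do not treat $\alpha=0$ or $\alpha=1$; for the latter with $p=2$, $q=1$, see Nabeya \& Perron \cite{NP}. For $j\in I_+$ we give only an exponential bound, whereas \cite{JYY} has a limit law when $p=2$. In parts (2) and (3) of Theorem \ref{T3} we state exact orders only, because the leading term (\ref{bn}) can depend on the phases $\omega_h^n$.
\end{enumerate}

\section{Examples}\label{s3}

\noindent In this section $\theta=1+\gamma/k_n$.

\vskip5pt
\noindent\textbf{One multiple root.} Let $(1-\theta L)^mX_{t,n}=V_t$. For every $q<m$ the fitted roots are
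\[
\lambda_a=\theta\Big(1+\frac{x_a}n\Big(1+\frac{k_n}n\cdot\frac{q+1+C_n}{2\gamma}\Big)\Big)+o_p\Big(\frac{k_n}{n^2}\Big),\qquad\pi_{m,q}(x_a)=0,
\]
with a single real, asymptotically standard Cauchy variable $C_n$. For $q=2$ the $x_a$ are $m-2\pm\mathrm i\sqrt{m-2}$. Therefore
\[
2+n^2(\operatorname{Im}\lambda_1)^2\topr m,\qquad
\operatorname{Re}\lambda_1-\sqrt{m-2}\,|\operatorname{Im}\lambda_1|=\theta+o_p(k_n/n^2).
\]
Thus a fit of order two reveals the true order $m\ge3$. It also yields an estimator of $\theta$ in which both the bias and the Cauchy term cancel.

\vskip5pt
\noindent\textbf{Seasonal roots.} Let $(1-\theta^SL^S)^mX_{t,n}=V_t$, and write $q=Sd+s$ with $0\le s<S$. All $S$ roots belong to $J$, all $d_j$ equal $d$, and all $A_j$ are equal. Each true root is accompanied by a copy of the zeros of $\pi_{m,d}$, and $s$ fitted roots move into the unit disc. For $q<S$ the fitted model is stable with probability tending to one, although every true root is explosive. The case $S=2$, $m=q=1$ is the one left out in \cite{JYY}. There
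\[
\hat a_1\tol\frac{\xi_1^2-\xi_2^2}{\xi_1^2+\xi_2^2},
\]
which has the arcsine density $\pi^{-1}(1-x^2)^{-1/2}$ on $(-1,1)$.

\vskip5pt
\noindent\textbf{Two competing roots.} Let $(1-\theta L)^4(1+\theta L)X_{t,n}=V_t$ and $q=3$. The $\beta$-scores are $4,\,2+\alpha,\,2\alpha,\,3\alpha-2$ for $\theta$, and $1$ for $-\theta$. If $\alpha>3/4$, the three fitted roots follow the zeros of $\pi_{4,3}(x)=x^3-3x^2+6x-6$. If $\alpha<3/4$, two of them are $\theta(1+(2\pm\mathrm i\sqrt2)/n)+o_p(1/n)$, and the third one, $\lambda$, satisfies
\[
\begin{array}{ll}
|\lambda+\theta|\asymp_pn^{-\min(1-\alpha,\,2-4\alpha)}&\text{if }\alpha<1/2,\\[4pt]
\lambda\tol(\xi_1^2-\gamma^4\xi_2^2)/(\xi_1^2+\gamma^4\xi_2^2)\qquad&\text{if }\alpha=1/2,\\[4pt]
|\lambda-\theta|\asymp_pn^{2-4\alpha}&\text{if }1/2<\alpha<3/4.
\end{array}
\]

\section{Proofs of main results}\label{s4}

\subsection{Some preliminary lemmas}

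The plan is to find coordinates in which least squares becomes an interpolation problem with one weight for each slot, the sizes of the weights being given by the scores.

Write $k=k_n$ and $\ep=k/n$. Note that $1/n=o(\ep)$. Inner products are linear in the first argument, and $|P|$ is the largest modulus of a coefficient of the polynomial $P$. For each slot define $\e_{j,i}\in\ell^2(\{0,1,\dots\})$ and $f_{j,i}\in L^2(0,\infty)$ by
\[
\e_{j,i}(u)=\frac1{\sqrt k}\frac{(-u/k)^i}{i!}\theta_j^{-u},\qquad f_{j,i}(t)=\frac{(-t)^i}{i!}e^{-\gamma_jt}.
\]
Let $E_j$ be the span of the $\e_{j,i}$, $i<m_j$. For $0\le a\le p$ put
\[
\xi^{(n)}_{j,a}=\frac1{\sqrt k}\sum_{l=1}^n(l/k)^a\theta_j^{-l}V_l.
\]

\begin{lem}\label{LG}
(1) If $\omega_h=\omega_j$, then $\langle\e_{h,a},\e_{j,i}\rangle\to\int_0^\infty f_{h,a}f_{j,i}\,dt$. Otherwise
\begin{equation}\label{cross}
k\,\langle\e_{h,a},\e_{j,i}\rangle\to\frac{f_{h,a}(0)f_{j,i}(0)}{1-\bar\omega_h\omega_j}.
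\end{equation}
In particular, the Gram matrix of all the $\e_{j,i}$ has a positive definite limit.

\noindent(2) The $\xi^{(n)}_{j,a}$ converge jointly in law to Gaussian variables $\xi_{j,a}$, and $\xi_{j,0}\ne0$ almost surely. For $j\in I_0$ the limits can be written as
\[
\xi_{j,0}=\sigma(2\gamma)^{-1/2}\xi_j,\qquad\xi_{j,1}=\sigma(2\gamma)^{-3/2}(\xi_j+\eta_j).
\]
\end{lem}

Our theorems concern only the law of the sample for each $n$. By the extended Skorokhod coupling (\cite{Kal}, Corollary 6.12), we may realize the rows $(V_1,\dots,V_n)$ on one space so that the convergence in part (2), together with $n^{-1}\sum V_l^2\to\sigma^2$, holds almost surely. \emph{From now on we argue for a fixed outcome outside a null set, and for large $n$.} Implied constants may depend on the outcome. The letters $c,K$ denote positive nonrandom constants which may change from line to line.

\begin{lem}\label{Lpi}
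Let $\Lambda(f)=\Res_{x=0}f(x)e^xx^{-m}$ and $0\le d<m$. Then
\[
\Lambda(x^a\pi_{m,d})=0\quad(0\le a<d),\qquad\Lambda(x^d\pi_{m,d})=\frac{(-1)^dd!}{(m-d-1)!}.
\]
For $d\ge1$ the zeros of $\pi_{m,d}$ are simple and nonzero, and
\begin{equation}\label{dil}
x\pi_{m,d}'-d\,\pi_{m,d}=d(m-d)\,\pi_{m,d-1}.
\end{equation}
\end{lem}

\begin{lem}\label{LTM}
For $j\in I_0$ and $i<m_j$, let $\phi_{j,i}$ be $f_{j,i}$ minus its orthogonal projection on the span of the $f_{j,a}$, $a<i$, and of all $f_{h,a}$ with $h\succ j$. Then $\phi_{j,i}(0)$ is real and nonzero, and
\[
\nu_{j,i}:=\|\phi_{j,i}\|^2=(2\gamma)^{-2i-1}\prod_{h\succ j}\Big(\frac{\gamma_h-\gamma}{\gamma_h+\gamma}\Big)^{2m_h}.
\]
For $i\ge1$ the coefficient of $f_{j,i-1}$ in $\phi_{j,i}$ is
\[
\kappa_{j,i}=\frac i{2\gamma}+\sum_{h\succ j}\frac{2m_h\gamma_h}{\gamma_h^2-\gamma^2}.
\]
\end{lem}

For $P(z)=\sum_{a=0}^qP_az^a$ define
\[
(\mathcal EP)(u)=\sum_{a=0}^qP_aX_{n-q-u+a,\,n},\qquad u\ge0 .
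\]
If $P_q=1$, this is the sequence of residuals read backwards in time. So $\hat P_n$ minimizes $\|\mathcal EP\|$ among monic polynomials of degree $q$. Since the data are real, complex coefficients may be allowed.

Put $\chi_+(z)=\prod_{j\in I_+}(z-\theta_j)^{m_j}$ and $q_0=q-\deg\chi_+$. The definition of the cut gives $0\le q_0<\sum_{j\in I_0}m_j$. Let $\mathcal P$ be the space of polynomials of degree at most $q_0$. For $R\in\mathcal P$, let $c^\infty_{j,i}(R)$ be the coefficient of $y^i$ in $R(\omega_je^y)$. The values $c^\infty_{j,i}(R)$, $i<d$, are equivalent to the Hermite data $R^{(i)}(\omega_j)$, $i<d$.

\begin{lem}\label{Lloc}
(1) There are linear maps $T_j$ and $Z$ such that $\mathcal E=\sum_jT_j+Z$, $T_jP\in E_j$, $\|ZP\|\le n^K|P|$, and
\[
n^{-K}|\theta_j|^n|P|_j\le\|T_jP\|\le n^K|\theta_j|^n|P|_j,\qquad|P|_j:=\max_{i<m_j}|P^{(i)}(\theta_j)|.
\]

\noindent(2) Let $j\in I_0$ and $m=m_j$. There are linear functionals $c_{j,i}\to c^\infty_{j,i}$ on $\mathcal P$ and monic polynomials $Q_{j,i}$ of degree $i$ (for $i\le m$), and scalars $w_{j,i}$ and vectors $\te_{j,i}=\e_{j,i}+o(1)$ in $E_j$ (for $i<m$), such that for $R\in\mathcal P$ and $|x|\le n$,
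\begin{align}
T_j(\chi_+R)&=N_n\sum_{i<m}w_{j,i}\,c_{j,i}(R)\,\te_{j,i},\label{Tj}\\
R(\theta_je^{x/n})&=\sum_{i\le m}n^{-i}c_{j,i}(R)\,Q_{j,i}(x)+O\big(|R|\,|x/n|^{m+1}\big).\label{expand}
\end{align}
The polynomials satisfy
\begin{equation}\label{Q}
Q_{j,i}=\pi_{m,i}-\ep\,\tau_j\,(x\pi_{m,i}'-i\pi_{m,i})+o(\ep),\qquad
\tau_j=\frac{1+\eta_j/\xi_j}{2\gamma}+\sum_{h\prec j}\frac{m_h}{\gamma-\gamma_h}.
\end{equation}
The weights satisfy
\begin{equation}\label{w}
w_{j,i}=n^{\beta_{j,i}-\beta}\omega_j^n\big(C_{j,i}\xi_j+o(1)\big),\qquad\frac{w_{j,i}}{w_{j,i-1}}\sim-i(m-i)\frac\ep n\quad(i\ge1).
\end{equation}
Here $C_{j,i}$ is a nonrandom constant, real if $\omega_j$ is real, and
\[
|C_{j,i}|=\frac{\sigma}{\sqrt{2\gamma}}\,\frac{i!}{(m-i-1)!}\prod_{h\notin I_+,\ \omega_h\ne\omega_j}|\omega_j-\omega_h|^{-m_h}\prod_{h\prec j}(\gamma-\gamma_h)^{-m_h}.
\]
\end{lem}

The last lemma removes the roots in $I_+$ and $I_-$ from the problem. Let $E_+=\sum_{j\in I_+}E_j$, and let $\Pi$ be the orthogonal projection onto $E_+^\perp$. For $R\in\mathcal P$ put
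\[
y_{j,i}(R)=w_{j,i}\,c_{j,i}(R),\qquad Y(R)=\sum_{j\in I_0}\sum_{i<m_j}y_{j,i}(R)\,\te_{j,i}.
\]

\begin{lem}\label{Lred}
The minimizer $\hat P_n$ is unique. Write $\hat P_n=\chi_+\hat R+\hat S$ with $\deg\hat S<\deg\chi_+$. Then $|\hat S|\le e^{-c/\ep}|\hat R|$. Moreover, there is a Hermitian form $\mathcal Q$ on $\mathcal P$ with
\begin{equation}\label{form}
\mathcal Q(R,R')=\langle\Pi Y(R),Y(R')\rangle+O(e^{-c/\ep})\,\|Y(R)\|\,\|Y(R')\|,
\end{equation}
such that $\hat R$ minimizes $\mathcal Q(R,R)$ among monic polynomials of degree $q_0$, and $\mathrm{RSS}_n=N_n^2\mathcal Q(\hat R,\hat R)$.
\end{lem}

\subsection{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

Call a slot $(j,i)$ with $j\in I_0$ \emph{high}, \emph{tied} or \emph{low} according as $\beta_{j,i}>\beta$, $=\beta$ or $<\beta$. By (\ref{w}), $|w_{j,i}|$ tends to infinity, to a positive limit, or to zero, respectively. Put $\Omega(z)=\prod_{j\in I_0}(z-\omega_j)^{d_j}$ and $D=\deg\Omega=q_0-s$. Write $\hat y=y(\hat R)$.

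\vskip5pt
\noindent\textbf{Proof of Theorem \ref{T1}.}
Suppose that $\Psi=(z-\zeta)U$. Since $\Psi$ is orthogonal to $U$,
\[
\int|U|^2d\mu=\int|zU|^2d\mu=\int|\Psi|^2d\mu+|\zeta|^2\int|U|^2d\mu.
\]
As $s<|J|$, we have $\int|\Psi|^2d\mu>0$. Hence $|\zeta|<1$.

By Lemma \ref{LG} and (\ref{form}), $\mathcal Q(R,R)=(1+o(1))H(y(R))$ uniformly in $R$, where $H$ is the positive definite form
\[
H(y)=\sum_{j\in I_0}\operatorname{dist}^2\Big(\sum_iy_{j,i}f_{j,i},\ \operatorname{span}\{f_{h,a}:h\succ j\}\Big).
\]
Given $y$, define $y^*$ as follows. For $j\in J$, $y^*_{j,i}$ is the coefficient of $f_{j,i}$ in $y_{j,d_j}\phi_{j,d_j}$. For $j\notin J$, $y^*_{j,i}=0$. If the low coordinates of $y$ vanish, then $y-y^*$ has only high coordinates, and Pythagoras' theorem gives
\[
H(y)=\sum_{j\in J}\nu_{j,d_j}|y_{j,d_j}|^2+H(y-y^*).
\]
For $j\in J$ and $\deg U\le s$ we have $c^\infty_{j,d_j}(\Omega U)=U(\omega_j)\,\omega_j^{d_j}\prod_{h\in I_0\setminus\{j\}}(\omega_j-\omega_h)^{d_h}$. Multiplying out the constants of Lemmas \ref{LTM} and \ref{Lloc}, we obtain
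\begin{equation}\label{mu}
\sum_{j\in J}\nu_{j,d_j}|w_{j,d_j}|^2\,c^\infty_{j,d_j}(\Omega U)\,\overline{c^\infty_{j,d_j}(\Omega U)}\longrightarrow\frac{\sigma^2}{4\gamma^2}\int|U|^2d\mu,
\end{equation}
and this holds term by term. Consequently, if $R_n\to\Omega U$ and $y=y(R_n)$ is bounded, then its low coordinates tend to zero and
\begin{equation}\label{split}
\mathcal Q(R_n,R_n)=\frac{\sigma^2}{4\gamma^2}\int|U|^2d\mu+H(y-y^*)+o(1).
\end{equation}

We first construct a competitor. By Hermite interpolation, the $D$ high functionals $c^\infty_{j,i}$ are coordinates on the polynomials of degree less than $D$. They vanish on $\Omega\Psi$, and the high weights tend to infinity. Hence, by adding to $\Omega\Psi$ a polynomial of degree less than $D$ and of size $o(1)$, we can give the high coordinates $y_{j,i}$ any prescribed bounded values. This changes the tied coordinates by $o(1)$ only. So there are monic $R_n\to\Omega\Psi$ of degree $q_0$ with $y(R_n)-y(R_n)^*\to0$. By (\ref{split}),
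\begin{equation}\label{upper}
\limsup\mathcal Q(\hat R,\hat R)\le\frac{\sigma^2}{4\gamma^2}\int|\Psi|^2d\mu.
\end{equation}

It follows that $\hat y$ is bounded. Thus $c_{j,i}(\hat R)$ tends to zero at high slots and is bounded at tied slots. The limits of these functionals are $D+|J|\ge q_0+1$ Hermite data, which determine an element of $\mathcal P$. So $\hat R$ is bounded, and each of its limit points has the form $\Omega U$ with $U$ monic of degree $s$. The minimizer $\Psi$ is unique. Comparing (\ref{split}) with (\ref{upper}) therefore gives
\begin{equation}\label{key}
\hat R\to\Omega\Psi,\qquad\hat y-\hat y^*\to0,\qquad\mathcal Q(\hat R,\hat R)\to\frac{\sigma^2}{4\gamma^2}\int|\Psi|^2d\mu.
\end{equation}
The theorem now follows from Lemma \ref{Lred}. \hfill$\Box$

\vskip5pt

The monic polynomials $\hat P_n$ and $\chi_+\hat R$ are bounded and differ by $O(e^{-c/\ep})$. The zeros of bounded monic polynomials of degree $q$, suitably matched, are H\"older continuous of order $1/q$ in the coefficients (\cite{Ost}, Appendix A). This proves the assertion of Theorem \ref{T3} about $I_+$. It also allows us to work with the zeros of $\hat R$ from now on.

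Fix $j\in I_0$ with $d=d_j\ge1$, and write $m=m_j$, $\pi_i=\pi_{m,i}$ and $\hat c_i=c_{j,i}(\hat R)$. Since $\Psi(\omega_j)\ne0$, exactly $d$ zeros of $\hat R$ tend to $\omega_j$, and $\hat c_d$ has a nonzero limit. By (\ref{expand}), for $|x|\le n$,
\begin{equation}\label{F}
F_n(x):=\frac{n^d}{\hat c_d}\hat R(\theta_je^{x/n})=Q_{j,d}(x)+\sum_{i<d}B_iQ_{j,i}(x)+O\Big(\frac{(1+|x|)^{d+1}}n\Big),
\end{equation}
where $B_i=n^{d-i}\hat c_i/\hat c_d$. A bounded zero $x$ of $F_n$ corresponds to $\hat x_{j,a}=x+O(1/n)$.

\vskip5pt
\noindent\textbf{Proof of Theorem \ref{T2}.}
Here $j\in J$, so $|\hat y_{j,d}|$ has a positive limit, and
\[
B_i=n^{d-i}\,\frac{w_{j,d}}{w_{j,i}}\,\frac{\hat y_{j,i}}{\hat y_{j,d}}=O(\ep^{d-i})
\]
by (\ref{w}). By (\ref{key}) and Lemma \ref{LTM}, $\hat y_{j,d-1}/\hat y_{j,d}\to\kappa_{j,d}$. Hence
\[
B_{d-1}=-\ep\,d(m-d)\kappa_{j,d}+o(\ep).
\]
We insert this and (\ref{Q}) into (\ref{F}). By (\ref{dil}) the two corrections are proportional, and
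\[
F_n=\pi_d-\ep(\tau_j+\kappa_{j,d})(x\pi_d'-d\pi_d)+o(\ep)
\]
locally uniformly. Near each simple zero $x_{j,a}$ of $\pi_d$, the function $F_n$ therefore has one zero, and this zero equals $x_{j,a}\big(1+\ep(\tau_j+\kappa_{j,d})\big)+o(\ep)$. The sum $\tau_j+\kappa_{j,d}$ is the stated limit. All limits hold almost surely on the same space, so the convergence in law is joint. \hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Theorem \ref{T3}.}
Now $j\in I_0\setminus J$. Convergence in probability and tightness can be checked along subsequences. We may therefore pass to a nonrandom subsequence along which every $\omega_h^n$ converges. Put $w=w_{j,d-1}$ and $b_n=B_{d-1}$. Then $n^{-\Delta_j}w$ tends to a nonzero constant times $\xi_j$. We find the size of $b_n$ by computing one inner product in two ways.

\emph{Step 1: the normal equations.} Let $M_{h,a}=\langle\Pi Y(\hat R),\te_{h,a}\rangle$ for $h\in I_0$. These numbers are bounded. By (\ref{key}), $M_{h,d_h}=\nu_{h,d_h}\hat y_{h,d_h}+o(1)$ for $h\in J$.

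For $i<d$, let $R_i$ be the polynomial of degree less than $D$ on which $c_{j,i}$ equals $1$ and all other high functionals vanish. The $R_i$ are bounded, and $R_{d-1}\to C_0\,\Omega(z)/(z-\omega_j)$ for a nonrandom $C_0\neq0$. Minimality of $\hat R$ gives $\mathcal Q(\hat R,R_i)=0$. Since $\|Y(R_i)\|\le n^K$ and the low weights tend to zero, (\ref{form}) yields
\[
M_{j,i}\bar w_{j,i}=-\sum_{h\in J}\nu_{h,d_h}|w_{h,d_h}|^2c_{h,d_h}(\hat R)\,\overline{c_{h,d_h}(R_i)}+o(1).
\]
The right side is bounded, so $M_{j,i}=o(1/|w|)$ for $i<d-1$. For $i=d-1$, the termwise limits in (\ref{mu}) give
\[
M_{j,d-1}\bar w\longrightarrow U_1:=-\frac{\bar C_0\sigma^2}{4\gamma^2}\int\frac{\Psi(z)}{\bar z-\bar\omega_j}\,d\mu(z).
\]
Because $\Psi$ is orthogonal to $(\Psi(z)-\Psi(\omega_j))/(z-\omega_j)$,
\[
\overline{\Psi(\omega_j)}\int\frac{\Psi(z)}{\bar z-\bar\omega_j}\,d\mu=\int\frac{|\Psi(z)|^2}{\bar z-\bar\omega_j}\,d\mu.
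\]
The last integral is nonzero, since $\operatorname{Re}\big(\bar\omega_j/(\bar\omega_j-\bar z)\big)=1/2$ on the support of $\mu$. Thus $U_1\ne0$.

Let $\psi$ be $\te_{j,d-1}$ minus its projection on the span of the $\te_{j,i}$, $i<d-1$, and of the spaces $E_h$, $h\succ j$. Its coefficients in the vectors $\e_{h,a}$ converge to those of $\phi_{j,d-1}$ in the functions $f_{h,a}$. As $\Pi Y(\hat R)$ is orthogonal to $E_+$,
\begin{equation}\label{first}
\langle\Pi Y(\hat R),\psi\rangle=M_{j,d-1}+\sum_{i<d-1}O(|M_{j,i}|)=\frac{U_1+o(1)}{\bar w}.
\end{equation}

\emph{Step 2: direct expansion.} Expand $\Pi Y(\hat R)$ in the $\e_{h,a}$, $h\in I_+\cup I_0$, and group the terms by frequency. The group of frequency $\omega_j$ is $\sum_i\hat y_{j,i}\te_{j,i}$ plus an element of $\sum_{h\succ j}E_h$. Here $\hat y_{j,i}=O(|w|\ep/n)$ for $i\ge d$, by (\ref{w}). By (\ref{key}) and Lemma \ref{LG}, the group of frequency $\omega_h$, $h\in J$, has the coefficients of $\hat y_{h,d_h}\phi_{h,d_h}$ up to $o(1)$, and all other groups have coefficients $o(1)$. Using (\ref{cross}), we get
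\begin{equation}\label{second}
\langle\Pi Y(\hat R),\psi\rangle=\|\psi\|^2\hat y_{j,d-1}+O\Big(\frac{|w|\ep}n\Big)+\frac{U_2+o(1)}k,
\end{equation}
where
\[
U_2=\phi_{j,d-1}(0)\sum_{h\in J}\frac{\phi_{h,d_h}(0)}{1-\bar\omega_h\omega_j}\lim\hat y_{h,d_h}.
\]

We claim that $U_2\ne0$ almost surely. Each $\lim\hat y_{h,d_h}$ is a nonzero constant times $\xi_h\Psi(\omega_h)$, and $\Psi$ depends only on the moduli of the $\xi$'s. Suppose that $\omega_h$ is non-real for some $h\in J$. Then $U_2$ is a nonconstant trigonometric polynomial in the uniform variable $\arg\xi_h$, with coefficients independent of that variable, and the claim follows. The case $|J|=1$ is clear. In the only other case the frequencies in $J$ are $1$ and $-1$, so $\omega_j$ is non-real. Then both limits are real and nonzero, while $(1+\omega_j)/(1-\omega_j)$ is not real. So the two terms cannot cancel.

\emph{Step 3: conclusion.} We have $b_n=n\hat y_{j,d-1}/(w\hat c_d)$. Equating (\ref{first}) and (\ref{second}) gives
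\begin{equation}\label{bn}
\hat c_d\|\psi\|^2\,b_n=\frac{n(U_1+o(1))}{|w|^2}-\frac{n(U_2+o(1))}{kw}+O(\ep).
\end{equation}
The factor $\hat c_d\|\psi\|^2$ has a nonzero limit. The two main terms have exact orders $n^{1-2\Delta_j}$ and $n^{1-\Delta_j-\alpha}$. If $\Delta_j=\alpha$, their leading parts cancel for only one value of $\xi_j$. This has probability zero, because $J$ is closed under conjugation and so $\xi_j$ is independent of $(U_1,U_2)$. Therefore $b_n\to0$ if $\rho_j>1$, and $|b_n|$ has exact order $n^{1-\rho_j}$ if $\rho_j\le1$.

Next, repeat the two computations with $\psi$ built from $\te_{j,i}$ instead of $\te_{j,d-1}$, keeping only upper bounds. This gives $\hat y_{j,i}=O\big(|w|^{-1}+k^{-1}+\sum_{a>i}|\hat y_{j,a}|\big)$ for $i<d$. By descending induction,
\[
\hat y_{j,i}=O\big(|w|^{-1}+k^{-1}+|w|\ep/n\big).
\]
For $i<d-1$, (\ref{w}) now shows that
\[
B_i=O\big(\ep\,n|\hat y_{j,i}|/|w|\big)=O\big(\ep(n^{1-\rho_j}+\ep)\big)=o(1+|b_n|).
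\]
Hence $F_n=\pi_d+b_n\pi_{d-1}+o(1+|b_n|)$ locally uniformly, and Hurwitz's theorem gives parts (1) and (3).

If $\rho_j<1$, then $|b_n|\to\infty$ and $b_n=o(n)$. By (\ref{F}),
\[
F_n(x)/b_n\to\pi_{d-1}(x),\qquad F_n(b_nx)/b_n^d\to x^{d-1}(x+1)
\]
locally uniformly. So $d-1$ zeros of $F_n$ tend to those of $\pi_{d-1}$, and another one equals $-b_n(1+o(1))$. This is part (2). \hfill$\Box$

\section{Technical appendix and proofs}\label{s5}

\noindent\textbf{Proof of Lemma \ref{LG}.}
With $b=a+i$ and $\zeta=1/(\theta_h\bar\theta_j)$,
\[
\langle\e_{h,a},\e_{j,i}\rangle=\frac{(-1)^b}{a!\,i!\,k^{b+1}}\sum_{u\ge0}u^b\zeta^u.
\]
The sum is a rational function of $\zeta$. Its only pole is at $1$, with leading term $b!(1-\zeta)^{-b-1}$. If $\omega_h=\omega_j$, then $k(1-\zeta)\to\gamma_h+\gamma_j$. Otherwise $\zeta\to\bar\omega_h\omega_j\ne1$. Both limits follow. The limiting Gram matrix is block diagonal by frequency, and each block is the Gram matrix of linearly independent functions.

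For part (2), any real linear combination of the real and imaginary parts of the $\xi^{(n)}_{j,a}$ has the form $\sum t_{n,l}V_l$, with $\sum t_{n,l}^2=O(1)$ and $\max|t_{n,l}|=O(k^{-1/2})$. So the Lindeberg condition holds. The covariances, with and without conjugation, are given by the computation above, since the terms with $u=0$ and $u>n$ are negligible and the set of roots is closed under conjugation. Thus $E\xi_{h,a}\bar\xi_{j,i}$ equals $\sigma^2(a+i)!/(\gamma_h+\gamma_j)^{a+i+1}$ if $\omega_h=\omega_j$, and $0$ otherwise. In particular, for $j\in I_0$ the variables $\xi_{j,0}$ and $2\gamma\xi_{j,1}-\xi_{j,0}$ are uncorrelated, each with variance $\sigma^2/(2\gamma)$. This gives the stated representation. \hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{Lpi}.}
By Leibniz' rule,
\[
e^xx^{-m}\pi_{m,d}(x)=\big(x^{d-m}e^x\big)^{(d)}.
\]
A derivative has zero residue, so we may integrate by parts $d$ times. This gives $\Lambda(x^a\pi_{m,d})=0$ for $a<d$, and the value $(-1)^dd!\Res_{x=0}x^{d-m}e^x$ for $a=d$. Identity (\ref{dil}) follows from
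\[
i\binom di(m-d)_i=d(m-d)\binom{d-1}{i-1}(m-d+1)_{i-1}.
\]
Finally, $\pi=\pi_{m,d}$ satisfies $\pi(0)=(-1)^d(m-d)_d\ne0$ and Laguerre's equation $x\pi''+(x+1-m)\pi'=d\pi$. A double zero away from the origin would force $\pi\equiv0$. \hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{LTM}.}
The Laplace transform of $f_{h,a}$ is $(-1)^a(\zeta+\gamma_h)^{-a-1}$. By partial fractions,
\[
\Phi(\zeta)=\frac{U(\zeta)}{(\zeta+\gamma)^{i+1}},\qquad U(\zeta)=(\zeta-\gamma)^i\prod_{h\succ j}\Big(\frac{\zeta-\gamma_h}{\zeta+\gamma_h}\Big)^{m_h},
\]
is the transform of a real linear combination $\phi$ of the $f_{j,a}$, $a\le i$, and the $f_{h,a}$, $h\succ j$. Since $\int\phi f_{h,a}\,dt=\Phi^{(a)}(\gamma_h)/a!$, the function $\phi$ has the orthogonality required of $\phi_{j,i}$. Its coefficients at $f_{j,i}$ and $f_{j,i-1}$ are $(-1)^iU(-\gamma)$ and $(-1)^{i-1}U'(-\gamma)$. Hence
\[
\phi_{j,i}=\frac{(-1)^i\phi}{U(-\gamma)},\qquad\kappa_{j,i}=-\frac{U'(-\gamma)}{U(-\gamma)}.
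\]
Moreover $\phi(0)=\lim_{\zeta\to\infty}\zeta\Phi(\zeta)=1$. On the imaginary axis $|\Phi(\zeta)|=|\zeta+\gamma|^{-1}$, so $\|\phi\|^2=1/(2\gamma)$ by Plancherel's theorem. Evaluating $U$ and $U'/U$ at $-\gamma$ finishes the proof. \hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{Lloc}.}
Let $\chi(z)=\prod_j(z-\theta_j)^{m_j}$ and $v(z)=\sum_{l=1}^nV_lz^{-l}$. For every integer $t\le n$, $X_{t,n}$ is the coefficient of $z^{-t}$ in the expansion of $z^pv(z)/\chi(z)$ at infinity. Hence
\[
(\mathcal EP)(u)=\frac1{2\pi\mathrm i}\oint P(z)\,z^{n-u+p-q}\,\frac{v(z)}{\chi(z)}\,\frac{dz}z
\]
over a large circle. Move the contour to the unit circle. Let $(T_jP)(u)$ be the residue at $\theta_j$, and $(ZP)(u)$ the remaining integral. On the unit circle $|\chi|\ge ck^{-p}$. Bessel's inequality gives $\|ZP\|=O\big(k^p|P|(\sum V_l^2)^{1/2}\big)$, which is the bound on $Z$.

Fix $j$, and write $\theta=\theta_j$, $m=m_j$. We treat two cases together: $W=1$ with $j$ arbitrary, and $W=\chi_+$ with $j\in I_0$. Put
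\[
g(z)=\frac{z^{p-q}v(z)W(z)\log^m(z/\theta)}{\chi(z)},\qquad G(y)=\frac{g(\theta e^{y/k})}{g(\theta)},
\]
and $\Lambda_n(f)=\Res_{x=0}f(x)G(\ep x)e^xx^{-m}$. The function $g$ is holomorphic near $\theta$, and
\begin{equation}\label{g}
g(\theta)=\theta^{p-q-m}\sqrt k\,\xi^{(n)}_{j,0}\prod_h(\theta-\theta_h)^{-m_h},
\end{equation}
where $h$ runs over the indices $h\ne j$ with $W(\theta_h)\ne0$. Substitute $z=\theta e^{x/n}$ in the residue. Since $z^{-u}=\theta^{-u}\exp(-\ep xu/k)$, and $\Lambda_n$ vanishes on multiples of $x^m$,
\begin{equation}\label{res}
T_j(WR)=\sqrt k\,\theta^nn^{m-1}g(\theta)\sum_{a<m}\ep^a\,\Lambda_n\big(x^aR(\theta e^{x/n})\big)\,\e_{j,a}.
\end{equation}

The function $G$ is a product of two factors. The first is $v(\theta e^{y/k})/v(\theta)$, whose Taylor coefficient of order $a\le p$ is $(-1)^a\xi^{(n)}_{j,a}/(a!\,\xi^{(n)}_{j,0})$. The second is nonrandom. It converges uniformly near $0$ to $\prod(1+y/(\gamma_j-\gamma_h))^{-m_h}$, the product being over those $h$ in (\ref{g}) with $\omega_h=\omega_j$. So the Taylor coefficients of $G$ up to order $p$ converge, and $\Lambda_n(x^a)\to\Lambda(x^a)$ for all $a$. If $W=\chi_+$, then $G'(0)\to-\tau_j$ by Lemma \ref{LG}.

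Take $W=1$. The matrix $(\Lambda_n(x^{a+i}))_{a,i<m}$ is bounded, with ones on the antidiagonal and zeros below it. Hence its inverse is bounded too. By (\ref{g}), $n^{-K}\le|g(\theta)|\le n^K$. The first $m$ Taylor coefficients of $P(\theta e^y)$ have norm comparable to $|P|_j$. So (\ref{res}) and Lemma \ref{LG} give part (1).

Now take $W=\chi_+$. By Lemma \ref{Lpi}, the Hankel matrices of $\Lambda$ of orders $1,\dots,m$ are nonsingular. Therefore, for $i<m$, there is a unique monic $Q_{j,i}$ of degree $i$ with $\Lambda_n(x^aQ_{j,i})=0$ for $a<i$, and it depends smoothly on the moments of $\Lambda_n$. Put $t=1-\ep\tau_j$. These moments differ by $o(\ep)$ from those of the functional $f\mapsto\Res_{x=0}f(x)e^{tx}x^{-m}$, whose monic orthogonal polynomials are $t^{-i}\pi_{m,i}(tx)$. This proves (\ref{Q}) for $i<m$. For $i=m$ take $Q_{j,m}=x^m$.

Write $R(\theta e^y)=\sum_ar_a(R)y^a$. Put $c_{j,m}=r_m$, and define $c_{j,i}$ for $i<m$ by
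\[
\sum_{a<m}n^{-a}r_a(R)x^a=\sum_{i<m}n^{-i}c_{j,i}(R)Q_{j,i}(x).
\]
Then $c_{j,i}=r_i+\sum_{i<a<m}O(n^{i-a})r_a\to c^\infty_{j,i}$, and (\ref{expand}) is Taylor's formula. Substitution in (\ref{res}) gives (\ref{Tj}) with
\begin{align*}
w_{j,i}&=N_n^{-1}\sqrt k\,\theta^nn^{m-1}g(\theta)\,(\ep/n)^i\,\Lambda_n(x^iQ_{j,i}),\\
\te_{j,i}&=\sum_{i\le a<m}\ep^{a-i}\,\frac{\Lambda_n(x^aQ_{j,i})}{\Lambda_n(x^iQ_{j,i})}\,\e_{j,a}.
\end{align*}
By Lemma \ref{Lpi}, $\Lambda_n(x^iQ_{j,i})\to(-1)^ii!/(m-i-1)!$. In (\ref{g}) we have $\theta-\theta_h=\omega_j(\gamma-\gamma_h)/k$ for $h\prec j$, and the other differences tend to $\omega_j-\omega_h\ne0$. The power of $n$ in $w_{j,i}$ is therefore
\[
-(\alpha+\beta-1)+(m-1)+\alpha(1+\ell_j)+(\alpha-2)i=\beta_{j,i}-\beta.
\]
This gives (\ref{w}) and the value of $|C_{j,i}|$. If $\omega_j$ is real, the product in (\ref{g}) is real, and so is $C_{j,i}$. \hfill$\Box$

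\vskip5pt
\noindent\textbf{Proof of Lemma \ref{Lred}.}
Let $T_+,T_0,T_-$ be the sums of the $T_j$ over $I_+,I_0,I_-$. Put
\[
\varrho=(1+\gamma/k)^n,\qquad\varrho_+=\min_{j\in I_+}|\theta_j|^n,\qquad\varrho_-=\max\big(\{1\}\cup\{|\theta_j|^n:j\in I_-\}\big).
\]
Both $\varrho/\varrho_+$ and $\varrho_-/\varrho$ are at most $e^{-c/\ep}$, which is smaller than any power of $1/n$. If $I_+$ is empty, the terms containing $S$ below are absent.

Write any $P$ of degree at most $q$ as $\chi_+R+S$, with $R\in\mathcal P$ and $\deg S<\deg\chi_+$. Put $\mathcal E_0P=T_+S+N_nY(R)$. The confluent Vandermonde matrix at the points $\theta_j$, $j\in I_+$, has bounded entries and determinant of modulus at least $n^{-K}$. Hence $|S|\le n^K\max_{j\in I_+}|S|_j$. Also $|R|=O(\max_{j\in I_0,\,i<m_j}|c_{j,i}(R)|)$, because $q_0<\sum_{j\in I_0}m_j$. Lemmas \ref{LG} and \ref{Lloc} then give
\begin{equation}\label{lower}
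\|\mathcal E_0P\|\ge n^{-K}\big(\varrho_+|S|+\varrho|R|\big).
\end{equation}
Since $T_+(\chi_+R)=0$,
\[
\|\mathcal EP-\mathcal E_0P\|=\|T_0S+T_-P+ZP\|\le n^K\big(\varrho|S|+\varrho_-|R|\big)\le e^{-c/\ep}\|\mathcal E_0P\|.
\]
So $\mathcal E$ is injective and $\hat P_n$ is unique.

By (\ref{lower}) and a count of dimensions, $S\mapsto T_+S$ is a bijection onto $E_+$. Therefore
\[
\mathcal Q(R,R):=N_n^{-2}\min_S\|\mathcal E(\chi_+R+S)\|^2=\big(1+O(e^{-c/\ep})\big)\|\Pi Y(R)\|^2
\]
uniformly in $R$. The left side is a Hermitian form in $R$, and polarization gives (\ref{form}). The statements about $\hat R$ and $\mathrm{RSS}_n$ hold by the definition of $\mathcal Q$. Finally,
\[
\|\mathcal E\hat P_n\|\le\|\mathcal E(\chi_+\hat R)\|\le n^K\varrho|\hat R|,
\]
and (\ref{lower}) yields $|\hat S|\le n^K(\varrho/\varrho_+)|\hat R|\le e^{-c/\ep}|\hat R|$. \hfill$\Box$

\begin{thebibliography}{99}

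\bibitem{Anderson}
Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. {\it Annals of Mathematical Statistics}, {\bf30}, 676--687.

\bibitem{BGM}
Baker, G. A. and Graves-Morris, P. (1996). {\it Pad\'e Approximants}, (2nd edn.), Cambridge University Press.

\bibitem{Blu}
Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

\bibitem{JYY}
Jiang, H., Yu, M. and Yang, G. (2014). Asymptotic distributions related to mildly-explosive second order autoregressive models. arXiv:1409.8571.

\bibitem{JNS}
Jones, W. B., Nj{\aa}stad, O. and Saff, E. B. (1990). Szeg\H{o} polynomials associated with Wiener--Levinson filters. {\it Journal of Computational and Applied Mathematics}, {\bf32}, 387--406.

\bibitem{Kal}
Kallenberg, O. (2002). {\it Foundations of Modern Probability}, (2nd edn.), Springer.

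\bibitem{KS}
Kaminski, M. and Sidi, A. (1991). Solution of an integer programming problem related to convergence of rows of Pad\'e approximants. {\it Applied Numerical Mathematics}, {\bf8}, 217--223.

\bibitem{LW}
Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. {\it Journal of Multivariate Analysis}, {\bf13}, 1--23.

\bibitem{Mag}
Magdalinos, T. (2012). Mildly explosive autoregression under weak and strong dependence. {\it Journal of Econometrics}, {\bf169}, 179--187.

\bibitem{MP}
Magdalinos, T. and Petrova, K. (2024). OLS limit theory for drifting sequences of parameters on the explosive side of unity. {\it Federal Reserve Bank of New York Staff Reports}, no. 1113.

\bibitem{NP}
Nabeya, S. and Perron, P. (1994). Local asymptotic distributions related to the AR(1) model with dependent errors. {\it Journal of Econometrics}, {\bf62}, 229--264.

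\bibitem{Ost}
Ostrowski, A. M. (1973). {\it Solution of Equations in Euclidean and Banach Spaces}, Academic Press.

\bibitem{Par}
Parlett, B. (1968). Global convergence of the basic QR algorithm on Hessenberg matrices. {\it Mathematics of Computation}, {\bf22}, 803--817.

\bibitem{PM}
Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. {\it Journal of Econometrics}, {\bf136}, 115--130.

\bibitem{Rao}
Rao, M. M. (1961). Consistency and limit distributions of estimators of parameters in explosive stochastic difference equations. {\it Annals of Mathematical Statistics}, {\bf32}, 195--218.

\bibitem{Sidi}
Sidi, A. (1990). Quantitative and constructive aspects of the generalized Koenig's and de Montessus's theorems for Pad\'e approximants. {\it Journal of Computational and Applied Mathematics}, {\bf29}, 257--291.

\bibitem{TT}
Tiao, G. C. and Tsay, R. S. (1983). Consistency properties of least squares estimates of autoregressive parameters in ARMA models. {\it Annals of Statistics}, {\bf11}, 856--871.

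\bibitem{Walsh}
Walsh, J. L. (1969). {\it Interpolation and Approximation by Rational Functions in the Complex Domain}, (5th edn.), American Mathematical Society.

\bibitem{White}
White, J. S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. {\it Annals of Mathematical Statistics}, {\bf29}, 1188--1197.

\end{thebibliography}
\end{document}
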